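# Optimal Learning Rates for Principal Curves With Bounded Turn

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sandilya and Kulkarni showed that principal curves of bounded turn can be learned at the rate $n^{-\alpha/(6+3\alpha)}$ when the tail of the second moment decays with exponent $\alpha$ and the turn of the curves decays uniformly at infinity. We determine the minimax rate for every tail with a finite second moment, with or without the decay condition on the turn. For power tails it is $n^{-\min\{1/2,\,\alpha/(2+\alpha)\}}$, with an extra factor $\sqrt{\log n}$ exactly when $\alpha=2$. Empirical distortion minimization attains this rate without knowledge of the tail. The upper bound is free of the dimension, and among such bounds its dependence on the turn is optimal up to a logarithm of the turn. We also show that, without the decay condition, principal curves always exist if and only if the bound on the turn is less than $\pi$.**

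***Index Terms*—Bounded turn, empirical risk minimization, generic chaining, heavy tails, minimax rates, principal curves.**

## I. Introduction

Principal curves, introduced by Hastie and Stuetzle [1], summarize a multivariate distribution by a curve instead of a line. Kégl *et al.* [2] defined them as minimizers of the mean squared distance under a length constraint, and learned them from bounded data at the rate $n^{-1/3}$. Sandilya and Kulkarni [3] constrained the total turn instead, which admits curves of infinite length and includes principal components. Under a uniform decay condition on the turn far from the origin, they proved existence and the rate $n^{-\alpha/(6+3\alpha)}$ for distributions satisfying
$$E\big[\|X\|^2 1_{\{\|X\|>t\}}\big]\le t^{-\alpha},\qquad t>0. \tag{1}$$
Biau and Fischer [4] obtained oracle inequalities for selecting the length or the turn from bounded data, and the geometry of optimal curves is studied in [5], [6]. More is known for vector quantization, including minimax lower bounds [7], bounds under two moments [8], and dimension-free bounds for bounded data [9], recently sharpened to $\sqrt{k\log k/n}$ for $k$ centers [10]. For curves of bounded turn and unbounded data, we know of no improvement on the rate in [3] and no matching lower bound.

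In this correspondence, we find the minimax rate for every tail (Propositions 2 and 3). Under (1), the optimal exponent is three times that of [3] when $\alpha\le2$, and it is $1/2$ when $\alpha\ge 2$ (Corollary 2). For turn at most $K$, the upper bound holds in any Hilbert space, with effective sample size $n/((1+K)\log^2(e+K))$. Proposition 4 shows that the factor $1+K$ is necessary.

The main difficulty is that both the curves and the data range over arbitrarily many scales. We use the fact that a curve of bounded turn has bounded *angular* length when seen from the origin. This separates it into a path of directions and a radial profile, whose complexities we bound independently of the number of scales.

## II. Preliminaries and Notation

Let $H$ be a separable real Hilbert space of dimension $2\le d\le\infty$, and let $B_r$ be its closed ball of radius $r$ about the origin. The letters $C,c$ denote positive absolute constants that may change between occurrences. Dependence on a parameter is shown by a subscript.

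*Definition 1:* A curve is a continuous map $f$ from a closed, possibly unbounded, interval into $H$. Its range is $G_f$. We write
$$\Delta(x,f)=\inf_t\|x-f(t)\|^2,\qquad \Delta(f)=E\Delta(X,f),\qquad \Delta^*_{\mathcal C}=\inf_{f\in\mathcal C}\Delta(f).$$
A principal curve in a class $\mathcal C$ is a member of $\mathcal C$ that attains $\Delta^*_{\mathcal C}$.

*Definition 2:* The turn of a polygonal line is the sum of the angles between consecutive edge vectors, after repeated consecutive vertices are merged. The turn $\kappa(f)$ of a curve is the supremum of the turns of its inscribed polygonal lines.

The two notions agree on polygonal lines [12, Cor. 2.2], and the turn is lower semicontinuous under pointwise convergence. We consider the classes
$$\mathcal C_K=\{f:\kappa(f)\le K\},\qquad \mathcal C_{K,\tau}=\{f\in\mathcal C_K:\ \kappa(f)-\kappa(f|_{B_r})\le\tau(r)\text{ for all }r\}.$$
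The second is the class of [3]. There $\tau$ decreases continuously to zero, and $f|_{B_r}$ is the maximal arc through the parameter $0$ that stays in $B_r$, with turn $0$ if no such arc exists. Both classes are invariant under orthogonal maps and contain the constant curve at the origin.

By inscribing finely on growing compact intervals, we obtain for each $f\in\mathcal C_K$ polygonal lines $f_j\in\mathcal C_K$ such that
$$\Delta(x,f_j)\to\Delta(x,f)\quad\text{for every }x. \tag{2}$$
If $E\|X\|^2<\infty$, dominated convergence also gives $\Delta(f_j)\to\Delta(f)$.

The following facts are classical; see [11], [12], and, for the closed-curve form of b), [13].

*Lemma 1:* Let $f$ be a polygonal line with turn $\kappa$.

a) If $G_f\subset B_r$, then $f$ has length at most $r(2+\kappa)$.

b) If $0\notin G_f$, then $f/\|f\|$ has length at most $\pi+\kappa$.

c) If $\kappa<\pi$ and $f$ has unit speed, then $\|f(s)-f(t)\|\ge|s-t|\cos(\kappa/2)$.

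*Proof:* Let $v_0,\dots,v_m$ be the vertices and $u_1,\dots,u_m$ the unit edge directions. The length equals
$$\langle u_m,v_m\rangle-\langle u_1,v_0\rangle+\sum_{j=1}^{m-1}\langle u_j-u_{j+1},v_j\rangle,$$
which gives a). Edge $j$ subtends the angle $\angle(v_{j-1},u_j)-\angle(v_j,u_j)$ at the origin. Summing, and using $\angle(v_j,u_{j+1})-\angle(v_j,u_j)\le\angle(u_j,u_{j+1})$, gives b). Finally, the $u_j$ lie on a spherical path of length $\kappa$. Its midpoint $e$ satisfies $\langle u_j,e\rangle\ge\cos(\kappa/2)$, which gives c). □

*Corollary 1:* If $f\in\mathcal C_K$ and $0<\epsilon\le1$, then $G_f\cap B_2$ contains an $\epsilon$-net of at most $C(1+K)/\epsilon$ points.

*Proof:* Join the points of any finite $\epsilon$-separated subset in parameter order and apply Lemma 1a). A maximal such subset is a net. □

## III. Existence of Principal Curves Without a Decay Condition

The function $\tau$ was introduced in [3] because of an example in which existence fails at $K=\pi$. This value is the exact threshold.

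*Proposition 1:* Let $d<\infty$. Every $X$ with $E\|X\|^2<\infty$ has a principal curve in $\mathcal C_K$ if and only if $K<\pi$.

*Proof:* Let $K<\pi$ and take a minimizing sequence of nonconstant polygonal lines $f_j$. Prolong their end edges to rays, and parametrize them on $\mathbb R$ at unit speed with $f_j(0)$ nearest to the origin. Since
$$\|f_j(0)\|^2\le2E\|X\|^2+2\Delta(f_j),$$
a subsequence converges locally uniformly to some $f\in\mathcal C_K$. For fixed $x$, Lemma 1c) shows that the parameters of the points of $f_j$ nearest to $x$ remain bounded. Hence $\Delta(x,f)\le\liminf\Delta(x,f_j)$ along the subsequence, and $f$ is a principal curve by Fatou's lemma.

For $K\ge\pi$ we use the distribution from [3]: $X$ lies in a plane, its first coordinate is standard normal, and its second is independent and uniform on $\{0,1\}$. Long U-shaped curves show that $\Delta^*_{\mathcal C_K}=0$.

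Suppose that $\Delta(f)=0$ and $\kappa(f)<\infty$. Then the closure of $G_f$ contains $\mathbb R\times\{0,1\}$. The turn is superadditive over disjoint parameter intervals, so removing a suitable compact interval leaves at most two end arcs, each of turn less than $\pi/4$. The closure of such an arc cannot contain three corners of a square. Thus, for all large $|s|$, there are two end arcs and the closure of each meets $\{s,s+1\}\times\{0,1\}$. An end arc therefore travels from a fixed point arbitrarily far both to the right and to the left. Its turn is then at least $\pi$, a contradiction. □

The results below compare with the infimum $\Delta^*_{\mathcal C}$ and do not require it to be attained.

## IV. A Learning Result for Arbitrary Tails

Let $X_1,\dots,X_n$ be independent copies of $X$, and put $\Delta_n(f)=n^{-1}\sum_i\Delta(X_i,f)$. For $\eta\ge0$, we consider any measurable choice of $f_n\in\mathcal C$ with
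$$\Delta_n(f_n)\le\inf_{f\in\mathcal C}\Delta_n(f)+\eta. \tag{3}$$
Such a choice exists for every $\eta>0$, because the $1$-Lipschitz functions $\sqrt{\Delta(\cdot,f)}$ form a separable family under pointwise convergence. In $\mathcal C_K$ one may take a polygonal line with at most $n$ vertices, by (2) and by joining the projections of the data in order. Unlike the rule in [3], (3) involves no truncation radius and no increasing sequence of model classes.

For a random variable $R\ge0$ with $ER^2<\infty$, and for $N>0$, define
$$\Phi_R(N)=\inf_{T\ge0}\left\{\sqrt{\frac{E[(R^2\wedge T)^2]}{N}}+E(R^2-T)_+\right\}.$$
This is a form of the usual interpolation functional between $L_1$ and $L_2$. It is monotone in $R$ for the stochastic order, tends to zero as $N\to\infty$, and satisfies
$$\min\{1,N^{-1/2}\}\,ER^2\le\Phi_R(N)\le ER^2. \tag{4}$$
Put $K_*=(1+K)\log^2(e+K)$.

*Proposition 2:* Let $\mathcal C\subset\mathcal C_K$ contain a curve through the origin, and let $E\|X\|^2<\infty$. Then every rule (3) satisfies
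$$E\Delta(f_n)-\Delta^*_{\mathcal C}\le C\,\Phi_{\|X\|}(n/K_*)+C\eta.$$

We use standard chaining estimates. For a pseudometric space $(U,D)$, let $\mathcal N(U,D,\epsilon)$ be the covering number, and let
$$\gamma_2(U,D)=\inf\sup_{u\in U}\sum_{j\ge0}2^{j/2}D(u,U_j),$$
where the infimum is over sets with $|U_0|=1$ and $|U_j|\le2^{2^j}$. Allowing net points outside $U$ affects only constants. For independent uniform signs $\sigma_i$ and $V\subset\mathbb R^n$, we have [14, Ch. 2]
$$E\sup_{v\in V}\sum_i\sigma_iv_i\le C\gamma_2(V,\|\cdot\|_2),\qquad \gamma_2(U,D)\le C\int_0^\infty\sqrt{\log\mathcal N(U,D,\epsilon)}\,d\epsilon. \tag{5}$$

Next let $U$ be the unit ball of a finite-dimensional Euclidean space, $|\cdot|$ any seminorm on that space, and $G$ a standard Gaussian vector in it. Then
$$\log\mathcal N(U,|\cdot|,\epsilon)\le C\epsilon^{-2}E|G|^2, \tag{6}$$
$$\gamma_2(U,|\cdot|)^2\le C\int_0^\infty\epsilon\log\mathcal N(U,|\cdot|,\epsilon)\,d\epsilon. \tag{7}$$
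Inequality (6) is the dual Sudakov inequality [16, Sec. 3.3]. Inequality (7) follows from Talagrand's bound $\gamma_2^2\le C\sum_j2^je_j^2$ for $2$-convex bodies [14, Sec. 4.1], [15, Sec. 4], where $e_j=\inf\{\epsilon:\mathcal N(\epsilon)<2^{2^j}\}$. Indeed, $\sum_j2^j1_{\{\epsilon<e_j\}}\le2\log_2\mathcal N(\epsilon)$, and we integrate this against $2\epsilon\,d\epsilon$.

The first lemma controls the directions of a curve.

*Lemma 2:* Let $\Lambda\ge4$ and $J\ge0$ be integers. Let $\Omega$ be the set of $1$-Lipschitz maps from $[0,\Lambda]$ to the unit ball of $\mathbb R^p$ that are affine between consecutive multiples of $2^{-J}$. For $z_1,\dots,z_n\in\mathbb R^p$, put $|\omega|_*^2=\sum_i\max_\theta\langle z_i,\omega(\theta)\rangle^2$. Then
$$\gamma_2(\Omega,|\cdot|_*)^2\le C\Lambda\log^2\Lambda\sum_i\|z_i\|^2.$$

*Proof:* Let $\Sigma=\sum_iz_iz_i^{\mathsf T}$ have eigenvalues $\lambda_a$. For $k\ge2$, let $\mathbb B_k$ be the Euclidean unit ball of $(\mathbb R^p)^k$. For $W=(w_1,\dots,w_k)$, set
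$$|W|_k^2=\sum_i\max_l\langle z_i,w_l\rangle^2\le\sum_l\|\Sigma^{1/2}w_l\|^2.$$
Given $\epsilon>0$, split each $w_l$ along three groups of eigenspaces.

- The part of $W\in\mathbb B_k$ with $\lambda_a\le\epsilon^2$ has seminorm at most $\epsilon$.
- On the part with $\epsilon^2<\lambda_a\le k\epsilon^2$, we apply (6). The Gaussian maximal inequality gives $E|G|_k^2\le C\log k\sum\lambda_a$, with the sum over this group.
- On the part with $\lambda_a>k\epsilon^2$, the map $\Sigma^{1/2}$ sends the unit ball to an ellipsoid with semiaxes $\sqrt{\lambda_a}>\epsilon$, each repeated $k$ times. By volume comparison, it has an $\epsilon$-net of size at most $\prod(3\sqrt{\lambda_a}/\epsilon)^k$.

Consequently,
$$\log\mathcal N(\mathbb B_k,|\cdot|_k,3\epsilon)\le\frac{C\log k}{\epsilon^2}\sum_{\epsilon^2<\lambda_a\le k\epsilon^2}\lambda_a+k\sum_{\lambda_a>k\epsilon^2}\log\frac{3\sqrt{\lambda_a}}{\epsilon}.$$
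Integrate against $\epsilon\,d\epsilon$. An eigenvalue $\lambda_a$ contributes at most $C\lambda_a\log^2k$ to the first term, and $\lambda_a\int_0^1u\log(3\sqrt k/u)\,du$ to the second. Thus
$$\int_0^\infty\epsilon\log\mathcal N(\mathbb B_k,|\cdot|_k,\epsilon)\,d\epsilon\le C\log^2k\;\operatorname{tr}\Sigma. \tag{8}$$

Now write a piecewise affine map as $\omega=\sum_{j=0}^J\omega_j$. Here $\omega_0$ interpolates $\omega$ at the integers, and $\omega_j$ is the difference between the interpolants of meshes $2^{-j}$ and $2^{1-j}$. Let $W_0$ list the $k_0=\Lambda+1$ nodal values of $\omega_0$. For $j\ge1$, let $W_j$ list the values of $\omega_j$ at the $k_j=\Lambda2^{j-1}$ new nodes. Then $|\omega_j|_*=|W_j|_{k_j}$.

Let $U$ be the unit ball of the Euclidean norm $(\sum_j2^{j/2}\|W_j\|^2)^{1/2}$. For $\omega\in\Omega$, every entry of $W_j$ has norm at most $2^{-j}$, so $\Omega\subset C\sqrt\Lambda\,U$. For $\omega\in U$, we have $W_j\in2^{-j/4}\mathbb B_{k_j}$. Approximating each $W_j$ within $c2^{-j/8}\epsilon$, where $c=1-2^{-1/8}$, gives
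$$\log\mathcal N(U,|\cdot|_*,\epsilon)\le\sum_j\log\mathcal N(\mathbb B_{k_j},|\cdot|_{k_j},c2^{j/8}\epsilon).$$
By (7) and (8),
$$\gamma_2(U,|\cdot|_*)^2\le C\operatorname{tr}\Sigma\sum_j2^{-j/4}\log^2k_j\le C\log^2\Lambda\;\operatorname{tr}\Sigma.\qquad\square$$

The next lemma is the central estimate. It places no restriction on the sizes of the points or on their ratios.

*Lemma 3:* Let $x_1,\dots,x_n\in H$ and $\rho>0$. Put $s_i=2\|x_i\|+\rho$ and $\mathcal F_\rho=\{f\in\mathcal C_K:\Delta(0,f)<\rho^2\}$. Then
$$E\sup_{f\in\mathcal F_\rho}\sum_i\sigma_i\Delta(x_i,f)\le C\Big(K_*\sum_is_i^4\Big)^{1/2}.$$

*Proof:* By scaling, assume $\sum_is_i^4=1$. By (2) and arbitrarily small translations, it suffices to consider polygonal lines $f:[0,1]\to H$ that avoid the origin. Let $\Lambda=\lceil K+\pi\rceil$. Lemma 1b) lets us write
$$f(t)=r(t)\,\omega(\theta(t)),$$
where $r=\|f\|$, the map $\theta:[0,1]\to[0,\Lambda]$ is continuous and nondecreasing, and $\omega$ is a $1$-Lipschitz map from $[0,\Lambda]$ to the unit sphere. Call $A=\{(\theta(t),r(t)):0\le t\le1\}$ the profile of $f$, and let $\mathcal A$ be the set of all these profiles.

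We first separate the roles of $\omega$ and $A$. Put $y_i(r)=\min\{r/s_i,1\}$ and
$$q_i(\omega,A)=\|x_i\|^2+\min_{(\theta,r)\in A}\Big[s_i^2y_i(r)^2-2s_iy_i(r)\langle x_i,\omega(\theta)\rangle\Big].$$
This is the squared distance from $x_i$ to the curve after its radius is truncated at $s_i$. A point of $f$ nearest to $x_i$ is within $\|x_i\|+\rho$ of $x_i$, so it lies in $B_{s_i}$ and is unaffected. Every truncated point is at distance at least $\|x_i\|+\rho$ from $x_i$. Hence $q_i(\omega,A)=\Delta(x_i,f)$.

Projecting $\omega$ onto the span of the $x_i$ leaves each $q_i$ unchanged. Interpolating it at mesh $2^{-J}$ changes each $q_i$ by at most $2^{-J}$. It therefore suffices to bound the supremum over $\Omega\times\mathcal A$ uniformly in $J$, with $\Omega$ as in Lemma 2.

Consider the images of $A$ and $A'$ under $(\theta,r)\mapsto(\theta,y_i(r))$. Let $h_i(A,A')$ be the smaller of $1$ and their Hausdorff distance in the maximum norm. The bracket defining $q_i$ lies in $[-s_i^2,2s_i^2]$ and is $4s_i^2$-Lipschitz in $(\theta,y_i)$ for that norm. Taking $z_i=s_ix_i$ and $D^2=\sum_is_i^4h_i^2$, we obtain
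$$\|q(\omega,A)-q(\omega',A')\|_2\le2|\omega-\omega'|_*+4D(A,A'). \tag{9}$$

We now cover $\mathcal A$, whose diameter is at most $1$. Let $m(r)=\sum_is_i^4y_i(r)\in[0,1]$. All the $y_i$ are nondecreasing with values in $[0,1]$, so
$$\sum_is_i^4|y_i(r)-y_i(r')|^2\le|m(r)-m(r')|. \tag{10}$$
For $0<\epsilon\le1$, cover $[0,\Lambda]$ by $L=\lceil\Lambda/\epsilon\rceil$ closed intervals $I_l$ of length $\epsilon$. Since $\theta$ is monotone and both $\theta$ and $r$ are continuous, the radii that $A$ takes over $I_l$ form either the empty set or an interval $[a_l,b_l]$. Record which case holds and, in the second case, record
$$\lfloor Lm(a_l)/\epsilon^2\rfloor\quad\text{and}\quad\lfloor Lm(b_l)/\epsilon^2\rfloor.$$
There are at most $(2+L/\epsilon^2)^{2L}$ records. Two profiles with the same record satisfy
$$h_i(A,A')^2\le\epsilon^2+\sum_l\Big(|y_i(a_l)-y_i(a_l')|^2+|y_i(b_l)-y_i(b_l')|^2\Big),$$
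where the sum is over the nonempty cases. By (10), $D(A,A')^2\le3\epsilon^2$. Hence
$$\log\mathcal N(\mathcal A,D,2\epsilon)\le C(\Lambda/\epsilon)\log(\Lambda/\epsilon),$$
and (5) gives $\gamma_2(\mathcal A,D)\le C\sqrt{\Lambda\log\Lambda}$.

Products of nets of level $j-1$ are admissible nets of level $j$. Thus (5), (9), and Lemma 2 bound the expected supremum by
$$C\gamma_2(\Omega,|\cdot|_*)+C\gamma_2(\mathcal A,D)\le C\sqrt\Lambda\log\Lambda\le C\sqrt{K_*}.\qquad\square$$

*Proof (of Proposition 2):* We may assume $\eta>0$, since the case $\eta=0$ follows by a limit. Put $N=n/K_*$. Let $X_1',\dots,X_n'$ be an independent second sample, and set
$$\rho^2=\frac4n\sum_i\big(\|X_i\|^2+\|X_i'\|^2\big)+3\eta.$$
Comparison with a curve through the origin gives $\Delta_n(f_n)\le n^{-1}\sum_i\|X_i\|^2+\eta$. Therefore
$$\Delta(0,f_n)\le\frac2n\sum_i\|X_i\|^2+2\Delta_n(f_n)<\rho^2,$$
so $f_n\in\mathcal F_\rho$. In particular $E\Delta(f_n)\le18E\|X\|^2+6\eta$, which by (4) settles the case $N\le1$.

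Let $N>1$. We have $E\Delta_n(f_n)\le\Delta^*_{\mathcal C}+\eta$. The random class $\mathcal F_\rho$ is unchanged when any $X_i$ is exchanged with $X_i'$, so symmetrization applies:
$$\begin{aligned}E\Delta(f_n)-\Delta^*_{\mathcal C}&\le\eta+\frac1nE\sup_{f\in\mathcal F_\rho}\sum_i\big(\Delta(X_i',f)-\Delta(X_i,f)\big)\\&\le\eta+\frac2nE\sup_{f\in\mathcal F_\rho}\sum_i\sigma_i\Delta(X_i,f).\end{aligned}$$
Fix $T\ge0$ and condition on both samples. If $\|X_i\|^2>\max\{2T,\rho^2\}$, then every $f\in\mathcal F_\rho$ satisfies
$$\Delta(X_i,f)\le4\|X_i\|^2\le8(\|X_i\|^2-T)_+.$$
For the other indices, $(2\|X_i\|+\rho)^2\le16(\|X_i\|^2\wedge T)+10\rho^2$, and we apply Lemma 3 to them. Taking expectations and using Jensen's inequality bounds the excess distortion by
$$\eta+16E(\|X\|^2-T)_++\frac C{\sqrt N}\Big(\sqrt{E[(\|X\|^2\wedge T)^2]}+E\|X\|^2+\eta\Big).$$
Take the infimum over $T$ and use (4). □

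## V. Lower Bounds

For a family $\mathcal P$ of distributions, define
$$\mathcal M_n(\mathcal C,\mathcal P)=\inf_{\hat f}\sup_{P\in\mathcal P}\big(E\Delta(\hat f)-\Delta^*_{\mathcal C}\big),$$
where $\hat f$ ranges over all estimators with values in $\mathcal C$. Let $\mathcal P_R$ consist of the distributions with $P(\|X\|>t)\le P(R>t)$ for all $t$.

We use the testing methods of Le Cam and Assouad [18]. It is a known principle that multiple minimizers cause slow rates; see [7], [17]. Here the optimal curves are not known explicitly. Instead, we show that a nearly optimal curve for a suitable symmetric distribution must break the symmetry, so that its rotated copies supply the competing minimizers.

*Proposition 3:* Let $d<\infty$, and let $\mathcal C$ be $\mathcal C_K$ or $\mathcal C_{K,\tau}$. For every $R\ge0$ with $ER^2<\infty$ and every $n\ge1$,
$$c_{K,d}\,\Phi_R(n)\le\mathcal M_n(\mathcal C,\mathcal P_R)\le C\sqrt{K_*}\,\Phi_R(n).$$

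In the following lemma and proof, $Y$ is uniform on the shell $\{1/2\le\|y\|\le1\}$ of $\mathbb R^d$.

*Lemma 4:* Let $O$ be a uniformly distributed orthogonal map, independent of $Y$. If $f\in\mathcal C_K$ is unbounded and meets $B_{1/2}$, then
$$E|\Delta(OY,f)-\Delta(Y,f)|\ge c_{K,d}.$$

*Proof:* By Corollary 1, $P(\Delta(Y,f)<\epsilon^2)\le C_d(1+K)\epsilon^{d-1}$ for $\epsilon\le1$. Choose $\epsilon$, depending only on $K$ and $d$, so that this is at most $1/2$. Given $Y$, the point $OY$ is uniform on the sphere of radius $\|Y\|$, and $G_f$ meets this sphere. Hence $\Delta(OY,f)\le\epsilon^2/4$ with conditional probability at least $c_{K,d}$. The claim follows. □

*Proof (of Proposition 3):* The upper bound follows from Proposition 2 by letting $\eta\to0$. For the lower bound, assume $v=ER^2>0$.

We first choose a nondecreasing function $\delta:[0,\infty)\to[0,1]$ with
$$E\delta(R)^2\le1/n,\qquad E[R^2\delta(R)]\ge\Phi_R(n). \tag{11}$$
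If $P(R>0)\le1/n$, take $\delta(r)=1_{\{r>0\}}$. Otherwise take $\delta(r)=\min\{r^2/T,1\}$, with $T>0$ chosen by continuity so that $E\delta(R)^2=1/n$. Then $E[R^2\delta(R)]=T/n+E(R^2-T)_+$, which is the value at $T$ of the expression defining $\Phi_R(n)$.

Monotonicity of $\delta$ gives $vE\delta(R)\le E[R^2\delta(R)]$, and therefore
$$E\big[R^2\delta(R)1_{\{R^2\ge v/2\}}\big]\ge\tfrac12\Phi_R(n). \tag{12}$$

Next, every bounded curve in $\mathcal C$ extends to an unbounded one in $\mathcal C$. By Lemma 1a) it has finite length, so we may include its limiting terminal point. We then append the tangent ray there, or any ray if the curve is constant. The one-sided tangent exists and the total turn is unchanged, because the turn is the total variation of the unit tangent [12, Prop. 3.1]. Also, $\kappa(f|_{B_r})$ cannot decrease.

Let $R,\xi,Y$ be independent, with $P(\xi=1)=1/20=1-P(\xi=0)$. Write $Q_0$ for their joint law, and $\Delta_0$ for the distortion of $X=\xi RY$ under $Q_0$. For $0<\eta\le v/20$, choose an unbounded $f\in\mathcal C$ with $\Delta_0(f)\le\inf_{\mathcal C}\Delta_0+\eta$. Comparison with the origin gives $\frac{19}{20}\Delta(0,f)\le v/10$, so $\Delta(0,f)<v/8$. Thus Lemma 4 applies to $f/r$ whenever $r^2\ge v/2$. By (12) and averaging, there is a fixed orthogonal map $O$ such that
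$$V=\Delta(OX,f)-\Delta(X,f)\quad\text{satisfies}\quad E[\delta(R)|V|]\ge c_{K,d}\Phi_R(n).$$
Rotational invariance gives $E[V\mid R]=0$.

Put $\psi=\frac14(\operatorname{sgn}V-E[\operatorname{sgn}V\mid R])$, and let $Q_\pm$ have density $1\pm\delta(R)\psi$ with respect to $Q_0$. The law of $R$ is unchanged, so the law of $X$ belongs to $\mathcal P_R$ under both measures. Denote the corresponding distortions by $\Delta_\pm$ and the excess distortions by $\mathcal E_\pm$. For every $h\in\mathcal C$,
$$\begin{aligned}\mathcal E_+(h)+\mathcal E_-(h)&\ge2\Delta_0(h)-\Delta_+(f)-\Delta_-(O^{-1}f)\\&\ge E[\delta(R)\psi V]-2\eta=\tfrac14E[\delta(R)|V|]-2\eta.\end{aligned} \tag{13}$$
By (11), the Hellinger affinity of $Q_+$ and $Q_-$ is
$$E\sqrt{1-\delta(R)^2\psi^2}\ge1-\frac1{4n}.$$
The measure $\min\{Q_+^{\otimes n},Q_-^{\otimes n}\}$ therefore has mass at least $\frac12(3/4)^2>1/4$ [18, Sec. 2.4]. Integrate (13) against this measure with $h=\hat f$, and use $\mathcal E_\pm\ge0$. This gives $\mathcal M_n\ge c_{K,d}\Phi_R(n)-\eta$. Let $\eta\to0$. □

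We next show that the factor $1+K$ in $K_*$ is necessary. Let $\mathcal Q_{r,q}$ consist of the distributions under which $\|X\|=r$ with probability $q$ and $X=0$ otherwise.

*Proposition 4:* If $K+3\le d\le\infty$, $r>0$, and $0<q\le1$, then
$$\mathcal M_n(\mathcal C_K,\mathcal Q_{r,q})\ge c\,r^2\min\Big\{q,\sqrt{q(1+K)/n}\Big\}.$$

*Proof:* By scaling, take $r=1$. Let $k=1+\lfloor K/\pi\rfloor$ and choose $k$ mutually orthogonal three-dimensional subspaces. Write $\Pi_j$ for their projections, $S_j$ for their unit spheres, and $\nu_j$ for the uniform probability on $S_j$. Let $P_0$ put mass $1-q$ at the origin and equal $(q/k)\nu_j$ on $S_j$. Denote its distortion by $\Delta_0$.

Choose $e_j\in S_j$. The polygonal line with vertices $0,e_1,\dots,e_k$ belongs to $\mathcal C_K$. Since $\int(2\langle u,e_j\rangle-1)_+\,d\nu_j(u)=1/8$, its distortion is at most $7q/8$.

Fix $0<\eta\le q/40$ and a polygonal line $f\in\mathcal C_K$ with $\Delta_0(f)\le\inf\Delta_0+\eta$. Put $g=1-\Delta(\cdot,f)$. Then $g\le1$ and $k^{-1}\sum_j\int g\,d\nu_j\ge1/10$. At least $k/20$ indices therefore have $\int g\,d\nu_j\ge1/20$. Call them active.

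We claim that $g$ cannot be nearly constant on most active spheres. Let $\epsilon\le1/200$, and let $Z$ be the net of Corollary 1, so that $|Z|\le Ck/\epsilon$. Suppose that $j$ is active and that $g$ oscillates by at most $\epsilon^2$ on $S_j$. For $u\in S_j$, a nearest point $y\in G_f$ satisfies
$$g(u)=2\langle u,\Pi_jy\rangle-\|y\|^2\ge1/40.$$
Thus $\|y\|\le2$ and $\|\Pi_jy\|\ge1/80$. With $u'=\Pi_jy/\|\Pi_jy\|$, we have
$$\epsilon^2\ge g(u')-g(u)\ge2\langle u'-u,\Pi_jy\rangle=\|\Pi_jy\|\,\|u-u'\|^2,$$
so $\|u-u'\|\le9\epsilon$. Choose $z\in Z$ within $\epsilon$ of $y$. Then $\|\Pi_jz\|\ge1/200$, and the direction of $\Pi_jz$ is within $169\epsilon$ of $u$.

Covering a two-dimensional sphere at this accuracy requires at least $c\epsilon^{-2}$ points. On the other hand, each $z\in B_2$ has $\|\Pi_jz\|\ge1/200$ for at most $400^2$ indices. The number of such $j$ is therefore at most $C\epsilon^2|Z|\le C\epsilon k$. Fix an absolute $\epsilon$ that makes this at most $k/40$.

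There remains a set $\mathcal J$ of at least $k/40$ active indices for which the oscillation exceeds $\epsilon^2$. On an active sphere the distance to $G_f$ is at most $3$, so $g$ is $6$-Lipschitz there. Hence $\iint|g(u)-g(u')|\,d\nu_j\,d\nu_j\ge c_1$ for $j\in\mathcal J$, with $c_1>0$ absolute. By averaging, there is a rotation $O_j$ of the $j$th subspace such that
$$V_j(u)=\Delta(O_ju,f)-\Delta(u,f)\quad\text{satisfies}\quad\int|V_j|\,d\nu_j\ge c_1,\qquad\int V_j\,d\nu_j=0.$$

Let $\psi_j=\frac12(\operatorname{sgn}V_j-\int\operatorname{sgn}V_j\,d\nu_j)$ on $S_j$, and $\psi_j=0$ elsewhere. For $\sigma\in\{\pm1\}^{\mathcal J}$ and $0<\delta\le1$, define
$$P_\sigma=\Big(1+\delta\sum_{j\in\mathcal J}\sigma_j\psi_j\Big)P_0\in\mathcal Q_{1,q}.$$
Its distortion is
$$\Delta_\sigma(h)=\Delta_0(h)+\frac{q\delta}k\sum_{j\in\mathcal J}\sigma_jb_j(h),\qquad b_j(h)=\int\psi_j\,\Delta(\cdot,h)\,d\nu_j.$$
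Obtain $f_\sigma$ from $f$ by applying $O_j^{-1}$ in each subspace with $\sigma_j=-1$, and the identity on the orthogonal complement. Then $f_\sigma\in\mathcal C_K$ and $\Delta_0(f_\sigma)=\Delta_0(f)$. For uniform $\sigma$,
$$E[\sigma_jb_j(f_\sigma)]=-\tfrac14\int|V_j|\,d\nu_j\le-c_1/4.$$

An estimate with $\Delta(0,\hat f)>9$ is improved by replacing it with the origin. We may therefore assume $|b_j(\hat f)|\le16$. Two laws $P_\sigma$ that differ in one sign have affinity at least $1-q\delta^2/k$, so their $n$-fold products are within $\delta\sqrt{2nq/k}$ in total variation. It follows that $E[\sigma_jb_j(\hat f)]\ge-16\delta\sqrt{2nq/k}$, and
$$E\big[\Delta_\sigma(\hat f)-\Delta_\sigma(f_\sigma)\big]\ge\frac{q\delta|\mathcal J|}k\Big(\frac{c_1}4-16\delta\sqrt{2nq/k}\Big)-\eta.$$
Take $\delta=c\min\{1,\sqrt{k/(nq)}\}$ with $c$ small, and let $\eta\to0$. □

We now return to the tail condition of [3]. Let $\mathcal P^\alpha$ be the family of distributions satisfying (1), where $\alpha>0$.

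*Corollary 2:* Let $d<\infty$, and let $\mathcal C$ be $\mathcal C_K$ or $\mathcal C_{K,\tau}$. For $n\ge2$, up to constants depending only on $\alpha,K,d$,
$$\mathcal M_n(\mathcal C,\mathcal P^\alpha)\asymp\begin{cases}n^{-\alpha/(2+\alpha)},&\alpha<2,\\ \sqrt{(\log n)/n},&\alpha=2,\\ n^{-1/2},&\alpha>2.\end{cases}$$
Moreover, if $\alpha\ne2$, $K+3\le d\le\infty$, and $n\ge1+K$, then, with $\mu=\min\{1/2,\alpha/(2+\alpha)\}$,
$$c\Big(\frac{1+K}n\Big)^\mu\le\mathcal M_n(\mathcal C_K,\mathcal P^\alpha)\le C_\alpha\Big(\frac{(1+K)\log^2(e+K)}n\Big)^\mu.$$
The rule (3) with $\eta=1/n$ attains all of these upper bounds.

*Proof:* Let $P(R>t)=t^{-2-\alpha}$ for $t\ge1$, and let $a^{2+\alpha}=\alpha/(2+\alpha)$. Direct integration and Markov's inequality give $\mathcal P_{aR}\subset\mathcal P^\alpha\subset\mathcal P_R$, and $\Phi_{aR}=a^2\Phi_R$. For $T\ge1$,
$$E(R^2-T)_+=\frac2\alpha T^{-\alpha/2},\qquad E[(R^2\wedge T)^2]=1+2\int_1^Ts^{-\alpha/2}\,ds.$$
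Optimizing over $T$ shows that, for $N\ge1$, $\Phi_R(N)$ has order $N^{-\alpha/(2+\alpha)}$, $\sqrt{\log(eN)/N}$, or $N^{-1/2}$ in the three cases. Propositions 2 and 3, together with (4), give the first assertion and the upper bounds.

Finally, $\mathcal Q_{r,q}\subset\mathcal P^\alpha$ when $r=q^{-1/(2+\alpha)}$. Apply Proposition 4 with $q=1$ and with $q=(1+K)/n$. □

## VI. Conclusion

For fixed turn and finite dimension, the minimax excess distortion is of order $\Phi_R(n)$ for every tail bound $R$ with a finite second moment. Minimizing the empirical distortion over the whole class attains it. The decay condition on the turn does not affect this rate, and principal curves exist without it for every distribution with a finite second moment exactly when $K<\pi$.

Some questions remain open. Our dimension-free upper and lower bounds for power tails differ by at most a factor of order $\log(e+K)$ when $\alpha\ne2$. For general tails, including $\alpha=2$, we have matched the dependence on $n$ only with $K$ and $d$ fixed. We have also not addressed the computational cost of finding a curve that satisfies (3).
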